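\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{One Tree Suffices for Bandits with an Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the search for a nearly best node of a graph when only noisy reward differences across edges can be observed. Di Castro, Gentile and Mannor bounded the sample complexity of this task on general graphs by passing from lines to trees, and from trees to phased node elimination. We prove their bound in one step, by applying the ordinary Hoeffding inequality to the paths that leave the best node in a breadth-first tree. The proof is self-contained and saves a factor of order $\log^2 n$ on $n$ nodes. The same step gives the stated guarantee for their elimination algorithm, after a correction without which that algorithm may never stop.
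\end{abstract}

\section{Introduction}

Each node of a connected graph carries an unknown reward. A learner may query an edge, and then sees a noisy version of the difference between the rewards at its two ends. Its task is to name, with probability at least $1-\delta$, a node whose reward is within $\epsilon$ of the largest. One may think of the nodes as items, and of the edges as the pairs that can be shown to a user together.

This model is due to Di Castro, Gentile and Mannor \cite{dgm}. Their main result \cite[Proposition 3]{dgm} concerns an arbitrary connected graph with $n$ nodes and diameter $D$. It bounds the edge sample complexity of their Network Node Elimination (NNE) algorithm by
\begin{equation}\label{e:B}
B=\frac{nD}{(\gamma/\log n)^2}\,\log\left(\frac{n\log n}{\delta}\right),
\qquad \gamma=\max\{\epsilon,u\},
\end{equation}
where $u$ is the gap between the two largest rewards. The argument has three layers. A maximal inequality handles lines, a decomposition into root-to-leaf lines handles trees, and $\log n$ elimination phases, which share the accuracy and confidence budgets, handle general graphs.

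One observation replaces all three layers. Sample a breadth-first tree, and score each node by adding the edge averages on its path from the root. The root cancels from every difference of scores, so the analysis may start from the best node, even though the learner does not know it. A bad node can then win only if one particular sum of independent observations, taken along at most $2D$ edges, has the wrong sign. Lemma~\ref{l:hoeff} and Propositions~\ref{p:tree} and~\ref{p:main} make up the whole proof.

The result in \cite{dgm} is phrased for NNE, so we treat that algorithm too. As printed, it can run forever on a path with three nodes. We correct it and deduce its guarantee from the same observation, with the original sample sizes and constants.

\medskip
\noindent{\bf Related work. }
The closest work is \cite{dgm} itself, and we know of no later proof of its network bound. The idea of using a spanning tree appears there: the authors raise it, and set it aside because NNE does better in their simulations. Their tree result, applied to a breadth-first tree, would give the order of magnitude in our Proposition~\ref{p:main}. That route, the shortest earlier one we know, still needs the maximal inequality, the line case and the decomposition into lines. It also needs a further step to compare the winners of different lines. For instance, in a star rooted at a poor center, choosing correctly within each line says nothing about which leaf is best. Our proof uses none of these steps.

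Comparing every bad alternative with the best one, by Hoeffding's inequality \cite{h63} and a union bound, is the classical analysis of uniform sampling; see the naive algorithm of Even-Dar, Mannor and Mansour \cite{emm}. Soare et al.\ \cite{slm} and Fiez et al.\ \cite{fjjr} use the same reasoning for linear bandits, and the transductive model of \cite{fjjr} includes edge measurements. Their algorithms rely on least squares, optimal designs and rounding procedures, none of which is needed here.

Estimation error from pairwise comparisons is also known to be governed by effective resistance \cite{hos}, which on a tree is path length. Calvo Pascual and Mazurek \cite{cm} combine this with a union bound to obtain Bayesian stopping rules, and survey earlier spanning-tree designs. Our tools are thus all standard. What we add is the direct derivation of (\ref{e:B}) and the corrected treatment of NNE.

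\medskip
\noindent{\bf Content of the paper. }
Section~\ref{s:model} fixes the model and the statement to be proved. Section~\ref{s:tree} gives the basic estimate on a tree, and Section~\ref{s:net} derives the bound for all graphs. Section~\ref{s:nne} deals with NNE. Section~\ref{s:ext} recovers the special bounds of \cite{dgm} for lines and trees, and Section~\ref{s:disc} concludes.

\section{Model and Preliminaries}\label{s:model}

This section collects the notation, the target bound and the one inequality on which the proof rests.

\subsection{The Graphical Bandit Problem}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and diameter $D$. Node $j$ has an unknown reward $r_j$. Each pull of an edge $(i,j)$ returns an independent copy of a random variable $E^{ij}\in[-1,1]$ with mean $r_j-r_i$. Read in the opposite direction, the same observation is $E^{ji}=-E^{ij}$.

Let $i^*$ be a node of largest reward $r^*$, and let $u=\min_{j\ne i^*}(r^*-r_j)$. A node $k$ is \emph{$\epsilon$-optimal} if $r_k\ge r^*-\epsilon$. For $\delta\in(0,1)$, an algorithm is \emph{$(\epsilon,\delta)$-PAC} if, with probability at least $1-\delta$, it stops and returns such a node. We assume $\gamma=\max\{\epsilon,u\}>0$. Then
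\begin{equation}\label{e:gap}
r_k>r^*-\gamma\quad\Longrightarrow\quad k\text{ is $\epsilon$-optimal}.
\end{equation}
This is immediate if $\gamma=\epsilon$, while if $\gamma=u$ the hypothesis forces $k=i^*$. As in \cite{dgm}, sample sizes are set in terms of $\gamma$. When $u$ is unknown, any lower bound on it can take its place.

\subsection{The Target Bound}

We write $\ln$ for the natural logarithm. Since $\log n$ counts halvings in \cite{dgm}, we take $\log$ to be binary throughout.\footnote{Natural logarithms would change $B$ by a bounded factor. Proposition~\ref{p:main} would still hold as stated for $n\ge8$, because $\ln^2 8>4$.} Sample sizes are rounded up to integers, a step left implicit in \cite{dgm}.

Besides $B$, Proposition 3 of \cite{dgm} displays a bound with $\sum_i n_iD_i$ in place of $nD$. Here $n_i$ is the number of nodes still competing in phase $i$, and $D_i$ is the diameter of the subgraph formed by shortest paths between them. The first term of the sum is already $nD$, so $B$ is the smaller of the two expressions and meeting it meets both. Moreover, ``edge sample complexity'' may count either the pulls of each edge or all pulls together. Proposition~\ref{p:main} covers both readings.

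\subsection{A Large Deviations Inequality}

We need only the basic form of Hoeffding's inequality \cite{h63}, and include its standard proof.

\begin{lemma}\label{l:hoeff}
If $X$ is a sum of $N$ independent random variables with values in $[-1,1]$, then $\Pr(X-\mathbb{E}X\ge a)\le e^{-a^2/(2N)}$ for every $a>0$.
\end{lemma}
\begin{proof}
For a summand $Y$, let $\psi(\lambda)=\ln\mathbb{E}e^{\lambda(Y-\mathbb{E}Y)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(\lambda)\le1$, since it is the variance of $Y\in[-1,1]$ under the law reweighted in proportion to $e^{\lambda Y}$. Thus $\psi(\lambda)\le\lambda^2/2$. By independence and Markov's inequality, the probability is at most $e^{N\lambda^2/2-\lambda a}$ for $\lambda>0$. Take $\lambda=a/N$. \qed
\end{proof}

\section{Sample Complexity on a Tree}\label{s:tree}

Algorithm~\ref{a:tree} turns edge averages into node scores and returns the candidate with the highest score. For the main result every node is a candidate. Smaller candidate sets are used only in Section~\ref{s:nne}.

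\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE a tree $H\subseteq G$, a set $S$ of nodes of $H$, an integer $T\ge1$
\STATE Sample every edge $(i,j)$ of $H$ exactly $T$ times, and call the average $\hat E^{ij}$
\STATE Choose any root and give it score $0$
\STATE Moving away from the root, set $s_j=s_i+\hat E^{ij}$ for each child $j$ of $i$
\ENSURE a node $k\in S$ of largest score, with ties broken by index
\end{algorithmic}
\caption{Scoring along a tree}\label{a:tree}
\end{algorithm}

\begin{proposition}\label{p:tree}
Suppose any two nodes of $S$ are at distance at most $\Delta$ in $H$, where $\Delta\ge1$. For every $\alpha>0$, the output $k$ of Algorithm~\ref{a:tree} satisfies
\[
\Pr\Big(r_k\le\max_{j\in S}r_j-\alpha\Big)\le(|S|-1)\exp\left(-\frac{T\alpha^2}{2\Delta}\right).
\]
\end{proposition}
\begin{proof}
Let $b$ be a best node of $S$, and fix $j\in S$ with $r_j\le r_b-\alpha$. The edges common to the root paths of $b$ and $j$ cancel in $s_j-s_b$. Hence $T(s_j-s_b)$ is the sum of the at most $T\Delta$ independent observations on the path from $b$ to $j$, each read in that direction. Its mean telescopes to $T(r_j-r_b)\le-T\alpha$. Node $j$ can be returned only if this sum is nonnegative, which by Lemma~\ref{l:hoeff} has probability at most $\exp(-T\alpha^2/(2\Delta))$. There are at most $|S|-1$ such nodes $j$. \qed
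\end{proof}

\section{Network Sample Complexity}\label{s:net}

Given any connected graph $G$, let $H$ be a breadth-first spanning tree and let $\Delta$ be its diameter. Every node of $H$ is within $D$ edges of the root, so $\Delta\le2D$. The main result follows.

\begin{proposition}\label{p:main}
Algorithm~\ref{a:tree}, run on $H$ with $S=V$ and $T=\lceil t\rceil$, is $(\epsilon,\delta)$-PAC, where
\[
t=\frac{2\Delta}{\gamma^2}\ln\left(\frac{n-1}{\delta}\right)\le\frac{4D}{\gamma^2}\ln\left(\frac n\delta\right).
\]
It samples only $n-1$ edges, and $(n-1)\,t\le B$.
\end{proposition}
\begin{proof}
Proposition~\ref{p:tree} with $\alpha=\gamma$ gives $r_k>r^*-\gamma$ with probability at least $1-\delta$, and (\ref{e:gap}) applies.

For the comparison with $B$, it suffices that $(2\ln2)\Delta(n-1)\le nD\log^2n$. If $n=2$, this holds because $\Delta=D=1$. If $n\ge3$, it holds because $(2\ln 2)\Delta\le3D$ and $3(n-1)\le n\log^2n$. \qed
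\end{proof}

So even the total number of pulls obeys the bound, with a factor of order $\log^2n$ to spare. When $\gamma\le1$, the rounding is absorbed as well. In that case $\lceil t\rceil\le2\Delta\gamma^{-2}\ln(2(n-1)/\delta)$, and since $2(n-1)\le n\log n$, the same comparison gives $(n-1)\lceil t\rceil\le B$.

\section{Node Elimination and its Sample Complexity}\label{s:nne}

The bound is now proved, and we turn to the algorithm for which it was first stated. NNE keeps a set $V_i$ of surviving nodes, starting from $V_1=V$. In phase $i$ it samples the subgraph formed by shortest paths between survivors, and takes the empirical local maxima of that subgraph as $V_{i+1}$. The analysis in \cite{dgm} asserts that this halves the number of survivors.

Two examples show that the rule has to be amended.
\begin{itemize}
\item Take the path $1$--$2$--$3$ with rewards $1,0,\frac12$ and noiseless edges. Both ends are local maxima, and the shortest path between them is the whole graph. Every later phase repeats the first, so the algorithm never stops.
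\item Take a triangle with equal rewards and observations uniform on $[-1,1]$. Whatever the sample size, the signs of the three edge averages form a directed cycle with probability $1/4$. Then no node survives.
\end{itemize}

Algorithm~\ref{a:nne} removes both defects. It compares survivors through their scores on one breadth-first tree, which excludes cyclic preferences, and it enforces the halving.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE a connected graph $G=(V,E)$
\STATE $V_1\leftarrow V$, $i\leftarrow1$
\WHILE{$n_i=|V_i|>1$}
\STATE Grow a breadth-first tree of $G$ from a node of $V_i$, and let $H_i$ be the union of its paths from the root to $V_i$
\STATE Run Algorithm~\ref{a:tree} on $(H_i,V_i,T_i)$ with fresh pulls, and rank $V_i$ by score, breaking ties in the same way
\STATE Let $V_{i+1}$ be the nodes of $V_i$ that have no higher-ranked $G$-neighbor in $V_i$
\STATE While $|V_{i+1}|\ge\max\{2,n_i/2\}$, delete the lowest-ranked node of $V_{i+1}$
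\STATE $i\leftarrow i+1$
\ENDWHILE
\ENSURE the only node of $V_i$
\end{algorithmic}
\caption{Corrected Network Node Elimination}\label{a:nne}
\end{algorithm}

Let $\Delta_i$ be the largest distance in $H_i$ between two nodes of $V_i$. Following \cite{dgm}, we divide accuracy and confidence evenly among the phases, and put
\[
\alpha=\frac{\gamma}{\log n},\qquad
t_i=\frac{2\Delta_i}{\alpha^2}\ln\left(\frac{n_i\log n}{\delta}\right).
\]

\begin{proposition}\label{p:nne}
Algorithm~\ref{a:nne} is $(\epsilon,\delta)$-PAC whenever each $T_i$ is fixed at the start of phase $i$ and satisfies $T_i\ge t_i$. On every run,
\begin{equation}\label{e:sizes}
t_i\le\frac{n_iD_i}{\alpha^2}\log\left(\frac{n_i\log n}{\delta}\right)
\qquad\text{and}\qquad \sum_i t_i\le B.
\end{equation}
\end{proposition}
\begin{proof}
Since $n_{i+1}\le n_i/2$, there are $m\le\log n$ phases. The top-ranked node of a phase always survives it. By Proposition~\ref{p:tree}, applied conditionally on the earlier phases, the best surviving reward drops by $\alpha$ or more in a given phase with probability at most $\delta/\log n$. With probability at least $1-\delta$, the total drop is therefore less than $m\alpha\le\gamma$, and (\ref{e:gap}) applies.

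It remains to count. The largest distance $d_i$ in $G$ between nodes of $V_i$ is at most $\min\{D,D_i\}$. We have $\Delta_i\le2d_i$, and $\Delta_i=d_i$ if $n_i=2$, so always $\Delta_i\le\frac23n_id_i$. As $\frac43\ln2<1$, this gives the first inequality in (\ref{e:sizes}). For $i<m$ we have $n_i-n_{i+1}>n_{i+1}\ge2$, whence $\Delta_i\le2D\le\frac23(n_i-n_{i+1})D$. Adding these to $\Delta_m\le\frac23n_mD$ yields $\sum_i\Delta_i\le\frac23nD$, and the second inequality follows. \qed
\end{proof}

The first inequality in (\ref{e:sizes}) says that the phase sample sizes prescribed in \cite{dgm} suffice. The second says that, with $T_i=\lceil t_i\rceil$ and apart from rounding, no edge is pulled more than $B$ times in the whole run. Note also that if every phase reused the scores of the first, the output would be exactly that of Proposition~\ref{p:main}. This is why the phases could be left out of the proof.

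\section{Extensions}\label{s:ext}

For lines and trees, \cite{dgm} has the number of leaves rather than $n$ inside the logarithm. Starting from the best node gives these two refinements together. Here, and only here, we use the maximal form of Hoeffding's inequality \cite{h63}: for independent $X_l\in[-c_l,c_l]$, $l=1,\dots,N$, and $a>0$,
\begin{equation}\label{e:max}
\Pr\Big(\max_{p\le N}\sum_{l\le p}(X_l-\mathbb{E}X_l)\ge a\Big)\le\exp\left(-\frac{a^2}{2\sum_l c_l^2}\right).
\end{equation}

\begin{proposition}\label{p:leaves}
Let $G$ be a tree with $\ell$ nodes of degree one. Run Algorithm~\ref{a:tree} with $H=G$ and $S=V$, but sample each edge $e$ some fixed number $T^e\ge1$ of times. Let $R$ be the maximum of $\sum_{e\in\pi}1/T^e$ over all paths $\pi$. Then the output fails to be $\epsilon$-optimal with probability at most $\ell\exp(-\gamma^2/(2R))$.
\end{proposition}
\begin{proof}
The at most $\ell$ paths from $i^*$ to other nodes of degree one cover $V$. Along each of them, list the observations in order, read away from $i^*$, dividing those of edge $e$ by $T^e$. Each list has $\sum_l c_l^2\le R$. If the output $k$ is not $\epsilon$-optimal, then $(s_k-s_{i^*})-(r_k-r^*)\ge\gamma$ by (\ref{e:gap}). The left side is a centered partial sum of one of the lists. Apply (\ref{e:max}) to each list and add. \qed
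\end{proof}

On a line, $\ell=2$, so the algorithm is $(\epsilon,\delta)$-PAC when $\big(\sum_e2/T^e\big)^{-1}\ge\gamma^{-2}\ln(2/\delta)$. On a rooted tree with leaf set $L$ and $T^e=T$, we have $\ell\le2|L|$ and $R=D/T$, so $T\ge2D\gamma^{-2}\ln(2|L|/\delta)$ suffices. These are Propositions 1 and 2 of \cite{dgm}, with the constant $4$ lowered to $2$.

\section{Discussion}\label{s:disc}

The network bound of \cite{dgm} rests on a single fact about graphs: some spanning tree joins every two nodes by at most $2D$ edges. Given that tree, the classical analysis of uniform sampling finishes the proof.

Three points mark the limits of this note. First, our bounds are worst-case guarantees, and are consistent with the simulations in \cite{dgm} where elimination does better than a fixed tree. Second, we do not claim that the bounds are optimal. A tree discards parallel paths, which can lower the variance of a comparison, and uniform sampling takes no account of where the good nodes lie. Adaptive designs such as that of \cite{fjjr} can exploit both. Third, we have not treated the contextual extension sketched at the end of \cite{dgm}, which is a separate statement.

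\end{document}
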